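# Stratifiability of Monadic inf-Datalog on Finite Databases. Application to Temporal Logic.

Claude

*Autonomous unpublished manuscript*

**Abstract:** An inf-Datalog program that mixes least and greatest fixed points in one recursion must come with an order of evaluation, whereas a stratified program needs none. We ask when a program can be rewritten as a stratified one. For Monadic inf-Datalog without negation, constants or (in)equalities, and over finite databases, we prove that

1. every query whose answer does not depend on the order of evaluation is equivalent to a stratified query of the same language, and

2. it is decidable whether a query, with any number of alternations, is equivalent to a stratified query of the same language.

## 1 Introduction

Inf-Datalog [9] is Datalog in which some IDB predicates are tagged, to be computed as greatest rather than least fixed points. When tagged and untagged predicates are mutually recursive, the program must also say in which order they are evaluated. When they never are, the program is *stratified*. This distinction governs the bounds of Foustoucos and Guessarian [8]. On a database with $n$ elements, they evaluate a monadic program with $I$ IDBs in $n\times I$ rounds of rule application if it is stratified, and in $O((n+1)^k\times I)$ rounds if it has $k-1$ alternations.

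Stratification is a property of the text of a program. It suggests two questions about the meaning of the program, which we have not found in the literature. If the order of evaluation never affects the answer, can the query be stratified? And can one recognize the queries that can be stratified?

We answer both positively, over finite databases, for monadic programs that are *pure*, that is, without negation, constants, equalities or inequalities. The stratified program is also required to be pure and monadic. Rule bodies are otherwise arbitrary: they may be cyclic or disconnected, and may follow relations in any direction.

The closest earlier results concern infinite trees and the Modal $\mu$-calculus. Rabin [14] proved that a tree language is weakly definable if it and its complement are Büchi definable. In fixed point terms, $\Pi_2\cap\Sigma_2$ is the alternation-free fragment [1, 10]. Weak definability is decidable for Büchi automata [6, 15], and so is the corresponding problem for $\Pi_2$ formulas [11]. It is also decidable whether a parity tree automaton has a nondeterministic co-Büchi equivalent [6].

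These results do not settle our questions. Our input has unbounded alternation, and our output may use neither negation nor universal quantification. Moreover, two programs can agree on all finite databases and disagree on an infinite tree (Example 2).

We borrow Rabin's pumping argument, the challenge games of [11, 15], and the reduction of definability to boundedness from [6, 7]. The passage from trees to finite models through bounded ranks is due to Bojańczyk [4], and the treatment of cyclic bodies by covers follows ten Cate and Segoufin [5]. Unbounded alternation is handled by an observation about positive programs: attaching to an element a database of the same type changes no answer.

## 2 Definitions

We refer to [8, 9] for inf-Datalog, and to [2, 16] for parity games and monadic second-order logic (MSO). All programs below are pure and monadic. EDB predicates have positive arity, variables range over the nonempty domain, and an IDB of arity 0 is given a dummy argument. A *query* is a program $P$ with a goal IDB, and $P(D)$ is its answer on $D$. We write $P\subseteq Q$ if $P(D)\subseteq Q(D)$ for every **finite** $D$. Equivalence, written $P\equiv Q$, means containment both ways.

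Tags and order are coded by *priorities*. These are natural numbers, even for tagged IDBs and odd for untagged ones. Among mutually recursive IDBs they do not decrease along the order of evaluation, so inner fixed points have low priority. A cycle is *even* or *odd* according to its largest priority.

A *derivation* in $D$ is a possibly infinite tree of IDB facts. Each node is the head of a chosen rule instance, whose EDB atoms hold in $D$ and whose IDB atoms are the children of the node. The derivation is *valid* if on each infinite branch the largest priority seen infinitely often is even. By the game semantics of fixed points [2], a fact holds iff it has a valid derivation, and the rule instances can be chosen to depend only on their heads. In particular, answers are preserved by homomorphisms.

**Definition 1** *A **$\nu\mu$-program** has priorities in $\{1,2\}$: its tagged IDBs are evaluated last. A **$\mu\nu$-program** has priorities in $\{0,1\}$: its tagged IDBs are evaluated first. A query is **order-independent** if all orders of evaluation of its IDBs give equivalent queries. It is **stratifiable** if it is equivalent to a stratified query.*

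A stratified program is order-independent, since an infinite branch eventually stays among mutually recursive IDBs. It can thus be read as a $\nu\mu$-program or as a $\mu\nu$-program.

**Example 2** Consider the following program, with goal $\varphi$:

$$\begin{aligned}
\overline\theta(x)&\leftarrow p(x),\varphi(x) &\qquad \varphi(x)&\leftarrow \overline\beta(x)\\
\varphi(x)&\leftarrow suc(x,y),\overline\theta(y) & \overline\beta(x)&\leftarrow suc(y,x),\overline\beta(y)\\
\varphi(x)&\leftarrow suc(x,y),\varphi(y)
\end{aligned}$$

If $\overline\theta$ is evaluated before $\varphi$, then $\varphi(x)$ says that $x$ reaches a node with an infinite backward path. With the other order, $\varphi(x)$ also holds when some path from $x$ meets $p$ infinitely often. In a finite database such a path reaches a cycle, so the query is order-independent. On $(\mathbb N,suc)$ with $p$ true everywhere, the two orders give the answers $\emptyset$ and $\mathbb N$.

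**Definition 3** *The **incidence graph** of a database joins each tuple (EDB fact) to its elements, with one edge for each place. The database is **tree-like** if this multigraph is a tree. In a **tree program**, the variables and EDB atoms of each rule form a tree-like database. A tree program is **simple** if each body has at most one EDB atom. It is **progressive** if no body has an IDB atom on the head variable.*

A derivation of a progressive program in $D$ has an *expansion*. Take a fresh copy of the rule used at each node, identify its head variable with the variable of the body atom that it derives, and keep the EDB atoms. The result is a rooted tree-like database, of degree bounded in terms of the program, which maps homomorphically to $D$. It carries a copy of the derivation in which every step moves away from the root. A derivation *cut* at some nodes, which are left unexpanded, has an expansion in the same way.

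## 3 Stratifiability of Monadic inf-Datalog

**Theorem 4** *Let $S$ be a $\nu\mu$-query and $Q$ a $\mu\nu$-query, both pure and monadic. If $S\subseteq Q$ on finite databases, then one can compute a stratified pure monadic query $W$ such that $S\subseteq W\subseteq Q$ on finite databases.*

The proof uses three lemmas, which also serve for the later theorems.

**Lemma 5** *Given a query $P$ over an EDB signature $\sigma$, one can compute a signature $\tau$, a translation $S\mapsto S^\flat$ from queries over $\sigma$ to tree queries over $\tau$, and a translation $W\mapsto W^\sharp$ in the opposite direction, such that:*

1. *both translations preserve containment;*
2. *both preserve $\nu\mu$-queries and $\mu\nu$-queries, and $\sharp$ preserves stratified queries;*
3. *$S^{\flat\sharp}\subseteq S$ for every $S$, and $P^{\flat\sharp}\equiv P$.*

*Proof.* We first make the bodies of $S$ connected. Replace each component $K$ of a body that does not contain the head variable $x$ by a new atom $\gamma(x)$. Add the rules $\gamma(x)\leftarrow\kappa(y)$ and $\kappa(y)\leftarrow K$, where $y$ is a variable of $K$, and give $\gamma$ and $\kappa$ the priority of the head. We call $\gamma$ a *jump*. It holds everywhere or nowhere.

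We arrange that all jumps have priority at least 1. This is already so in a $\nu\mu$-program. If $S$ is of neither kind, add 2 to all priorities.

If $S$ is a $\mu\nu$-program with $m$ tagged jumps, make copies $0,\dots,m$ of the other tagged IDBs and of their rules. In copy 0, delete the tagged jumps from the bodies. In copy $j>0$, replace $\gamma$ by $\gamma_j$, defined by $\gamma_j(x)\leftarrow\kappa_{j-1}(y)$. The goal and the rules with untagged heads use copy $m$. For fixed values of the untagged IDBs, the sets of jumps assumed true in the successive copies form the decreasing iteration of a monotone map on subsets of an $m$-element set. So copy $m$ computes the original greatest fixed point. Every dependency cycle through a $\gamma_j$ now contains an untagged IDB, so we can untag the $\gamma_j$.

Add a binary EDB $U$, and replace each jump rule $\gamma(x)\leftarrow\kappa(y)$ by

$$\gamma(x)\leftarrow\kappa'(x),\qquad \kappa'(x)\leftarrow\kappa(x),\qquad \kappa'(x_i)\leftarrow R(x_1,\dots,x_r),\kappa'(x_j),$$

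for all $R\in\sigma\cup\{U\}$ and all $i,j$, where $\kappa'$ has priority 1. The resulting query $S^c$ has connected bodies. At an element $a$, it evaluates $S$ in the connected component of $a$. Hence $S\mapsto S^c$ preserves containment, and $S^c(D^U)=S(D)$, where $D^U$ is $D$ with $U$ total.

Let $\tau$ have a predicate $R_\rho$ for each rule $\rho$ of $P^c$, with one place for each variable of $\rho$. For a $\sigma$-database $D$, let $D^*$ interpret $R_\rho$ by the assignments that satisfy the EDB atoms of $\rho$ in $D^U$. For a $\tau$-database $G$, let $G_*$ replace each $R_\rho$-tuple by the corresponding EDB atoms of $\rho$. Define $W^\sharp$ by making this replacement in the rules of $W$ and deleting the $U$-atoms. Then $W^\sharp(D)=W(D^*)$, and $\sharp$ satisfies 1 and 2.

Let $\ell\ge1$ bound the number of EDB atoms in a rule of $S^c$. Take a rule of $S^c$ with head $\varphi(x)$, a tree-like $\tau$-database $T$ with at most $\ell$ tuples, and a map $h$ from the variables of the rule to $T$ that sends its EDB atoms into $T_*$. For each such choice, $S^\flat$ has a rule with head $\varphi(hx)$, whose body consists of $T$ and the images of the IDB atoms. Priorities are unchanged, which proves 2.

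We always have $S^\flat(G)\subseteq S^c(G_*)$. Equality holds when the incidence graph of $G$ has girth greater than $2\ell$, since the tuples that produce a match of a connected body then form a tree. Every finite $G$ has finite covers of arbitrarily large girth (see [13]). A tree query holds at an element of a cover iff it holds at its image, because tree-like bodies lift. Passing to such a cover proves 1.

Finally, $S^\flat(D^*)\subseteq S^c((D^*)_*)\subseteq S^c(D^U)=S(D)$. For $S=P$ equality holds, since for a rule $\rho$ we may take $T$ to be a single $R_\rho$-tuple. ∎

**Lemma 6** *Every tree query is effectively equivalent, on all databases, to a simple one and to a progressive one, neither of which uses new priorities.*

*Proof.* For the simple form, split each body along its tree, using auxiliary IDBs with the priority of the head.

For the progressive form, introduce an IDB $\psi^p$ of priority $p$ for each IDB $\psi$ and each priority $p$ in use. A *selection* is a set of rules with distinct heads, written with head variable $x$ and otherwise disjoint variables, such that each IDB body atom on $x$ is one of the heads. These atoms define a dependency graph on the heads, and we require all its cycles to be even.

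For each selection, each head $\varphi$ in it and each $q$, form a rule with head $\varphi^q(x)$. Its body contains the EDB atoms of the rules reachable from $\varphi$. It also contains $\chi^p(y)$ whenever $\chi(y)$, with $y\ne x$, occurs in the rule for some $\psi$, and some walk from $\varphi$ to $\psi$ has largest priority $p$.

Unfold the selections in a valid derivation of the new program. An infinite branch of the result either stays in one selection, where all cycles are even, or splits into pieces whose largest priorities are the priorities along a branch of the given derivation. So the result is valid. Conversely, a valid derivation of the old program whose rule instances depend only on their heads gives a selection at each element. By the same correspondence of branches, these selections give a valid derivation of the new program. ∎

We next describe witnesses for the failure of a simple $\mu\nu$-query $Q$. Consider a set $F$ of IDB atoms, thought of as false, with a strict partial order on its tagged atoms. It *blocks* a rule if the head is not in $F$, or if the body contains an atom of $F$ which is smaller than the head whenever both are tagged.

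- A *state* is such an ordered set of atoms on one variable that blocks all rules without an EDB atom.
- An *$R$-transition* is such an ordered set of atoms on $x_1,\dots,x_r$ that restricts to a state at each place and blocks all rules with EDB atom $R(x_1,\dots,x_r)$.
- A *certificate* on a database assigns states to the elements and matching transitions to the tuples. It *rejects* $a$ if the state of $a$ contains the goal.

Consider a walk $a_0,e_1,a_1,\dots,e_L,a_L$ that enters and leaves each tuple $e_i$ at different places, and is equipped with matching states and transitions. A *crossing* is a sequence of tagged IDBs $\psi_0,\dots,\psi_L$, with $\psi_i$ in the state at $a_i$, that decreases in every transition of the walk or increases in every one. The walk is a *barrier* if it has no crossing. A walk containing a barrier, or the reverse of one, is a barrier.

A *segment* is a finite rooted tree-like database with a certificate and a finite list of *exits*. Exits are elements other than the root, possibly repeated in the list, and the path from the root to each of them must be a barrier. To *glue* segments, start with one, and repeatedly attach a fresh segment for each entry of an exit list, identifying its root with the exit. The two must have the same state.

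**Lemma 7** *Let $Q$ be a simple $\mu\nu$-query.*

1. *A finite database $D$ has a certificate that rejects all elements outside $Q(D)$ and in which, for some $M\geq1$, all walks of length at least $M$ are barriers.*
2. *Let $G$ be glued from copies of finitely many segments, and suppose that its certificate rejects its root. Then $G$ has a finite homomorphic image in which $Q$ fails at the image of the root.*

*Proof.* 1. Fix the untagged IDBs at their final values and compute the tagged ones by decreasing iteration. The *rank* of a false tagged fact is the step at which it disappears. Take the false facts at each element and tuple, with the tagged ones ordered by rank. This blocks all rules. Ranks are strictly monotone along a crossing, so any $M\geq 1$ that bounds the ranks will do.

2\. Call *chain* a sequence of at least two tagged facts of $G$, each greater than the next in some state or transition. Consider a shortest chain between two given facts. By transitivity, no two consecutive steps belong to the same state or transition. So the chain is either one step within a state, or a crossing of a walk without backtracking. In the second case this walk is the path between the two elements, since $G$ is tree-like. Hence no chain repeats a fact, and no chain joins two elements separated by a barrier.

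A path of $G$ goes from root to exit, or from exit to root, in all but at most three of the segments whose tuples it uses. Segments have bounded size, so all long paths are barriers. Since $G$ has bounded degree, chains have bounded length.

For a tagged fact $f$, let $h(f)$ be the largest number of steps of a chain starting at $f$, or 0 if there is none. Identify elements having the same state and the same values of $h$. The quotient is finite, and each of its tuples comes from a tuple of $G$. So each rule instance whose head belongs to a state has a body atom belonging to a state, with smaller $h$ if both are tagged. In any derivation of the goal at the root, these atoms form an infinite branch with infinitely many untagged facts. No such derivation is valid. ∎

*Proof of Theorem 4.* Assume first that $S$ and $Q$ are tree queries. By Lemma 6, take $S$ progressive and $Q$ simple.

Eve and Adam play the *test game* on a database. From an element $b$ and a state $s$, a round goes as follows:

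- Eve chooses a tuple and a place $i$ at which $b$ occurs in it.
- Adam chooses a transition for this tuple, with state $s$ at place $i$.
- Eve chooses a place $j\neq i$, and the play moves to the element and state at $j$.

Eve also has a budget of *tests*. When no test is running, she may spend one unit to start one. The test ends after the first round at which the walk since its start, with Adam's transitions, is a barrier. A player who cannot move loses. Eve wins an infinite play iff some test never ends.

To detect the end of a test, it suffices to keep the set of last entries of the decreasing crossings, and that of the increasing crossings. The *mode* $w$ is this pair of sets during a test, and $\mathit{idle}$ otherwise. A *position* is a triple $(b,s,w)$.

The program $W_N$ has IDBs $[s,w,n]$ for $n\le N$, tagged iff $w\ne \mathit{idle}$, and the rules

$$\begin{aligned}
[s,\mathit{idle},n](x)&\leftarrow [s,w_s,n-1](x)\qquad(n>0),\\
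[s,w,n](x_i)&\leftarrow R(x_1,\dots,x_r),\ \textstyle\bigwedge_\delta\,[s_\delta,w_\delta,n](x_{j(\delta)}),\\
\mathit{goal}(x)&\leftarrow\textstyle\bigwedge_s\,[s,\mathit{idle},N](x).
\end{aligned}$$

Here $w_s$ is the mode at the start of a test. In the second line, $\delta$ ranges over the $R$-transitions with state $s$ at place $i$. There is one rule for each choice of places $j(\delta)\ne i$, and $s_\delta,w_\delta$ are the resulting state and mode. In the last line, $s$ ranges over the states containing the goal of $Q$.

Thus $[s,w,n](b)$ holds iff Eve wins from $(b,s,w)$ with budget $n$. The program is stratified, because starting a test lowers $n$. We show that

$$W_N\subseteq Q\ \text{ for all }N,\qquad S\subseteq W_N\ \text{ for }N=(\text{number of IDBs of }S)\times(\text{number of states}).\tag{1}$$

If $D$ is finite and $a\notin Q(D)$, Adam follows the certificate of Lemma 7.1. He can always move and every test ends, so $a\notin W_N(D)$.

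Now suppose that $a\in S(D)\setminus W_N(D)$. Then Adam wins from some $(a,s_0,\mathit{idle})$ against budget $N$, where $s_0$ contains the goal of $Q$. Let $C_n$ be the set of pairs $(\psi,s)$ such that, for some $b$, the fact $\psi(b)$ of $S$ holds and Adam wins from $(b,s,\mathit{idle})$ against budget $n$. We have $C_0\supseteq\dots\supseteq C_N\ne\emptyset$, so $C_n=C_{n+1}$ for some $n<N$.

For each $(\psi,s)\in C_{n+1}$, choose a witness $b$, a valid derivation of $\psi(b)$, and a winning strategy for Adam against budget $n+1$. Let Eve start a test and then follow the images of the paths that leave the root of the expansion. Adam's answers define a certificate on the expansion.

Cut each branch of the derivation at its first tagged fact reached after the test has ended. Every infinite branch is cut, because it moves away from the root, the test ends, and the branch contains infinitely many tagged facts. By König's lemma the cut derivation is finite. Its expansion is a segment, with one exit for each cut fact. If that fact has predicate $\chi$ and the exit has state $s'$, then $(\chi,s')\in C_n=C_{n+1}$.

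We can therefore glue these segments, starting from the one for the goal of $S$ and $s_0$. The cut derivations combine into a valid derivation, since every infinite branch meets infinitely many cut facts, all tagged. Lemma 7.2 gives a finite database with an element where $S$ holds and $Q$ fails. This contradiction proves (1).

For arbitrary $S$ and $Q$, apply Lemma 5 with $P=S$, and then apply (1) to $S^\flat\subseteq Q^\flat$. This gives $S\equiv S^{\flat\sharp}\subseteq W_N^\sharp\subseteq Q^{\flat\sharp}\subseteq Q$. ∎

Theorem 4 answers the first question.

**Corollary 8** *For pure monadic queries over finite databases, the following are equivalent:*

1. *the query is stratifiable;*
2. *it is equivalent to an order-independent query;*
3. *it is equivalent both to a $\nu\mu$-query and to a $\mu\nu$-query.*

*Proof.* The implications $1\Rightarrow2\Rightarrow3$ follow from the definitions, and Theorem 4 gives $3\Rightarrow1$. ∎

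We treat the second question in two steps. The first removes all but one alternation, when this is possible.

**Theorem 9** *It is decidable whether a pure monadic query is equivalent on finite databases to a pure monadic $\mu\nu$-query. If it is, such a query can be computed.*

*Proof.* By Lemmas 5 and 6, it suffices to decide whether a progressive query $P$ is equivalent to a $\mu\nu$ tree query. Let $I$ be its number of IDBs.

Call a sequence of priorities *$N$-odd* if, for each even $p$, every factor with no entry above $p$ has at most $N$ entries $p$. This is checked by a deterministic automaton with one bounded counter for each even priority, as in [3]. We use three facts. In the last two, edges are labelled by priorities.

- (i) In an infinite $N$-odd sequence, the largest priority seen infinitely often is odd.
- (ii) In a graph with at most $N$ vertices and only odd cycles, every path is $N$-odd. Otherwise two of $N+1$ offending edges start at the same vertex, giving an even cycle.
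- (iii) In a finite graph with only even cycles, the $N$-odd paths have bounded length, by (i) and König's lemma.

In the *marking game*, Eve chooses an instance of a rule of $P$, with true EDB atoms, for the current fact. Adam chooses an IDB atom of its body as the next fact, and may *mark* it. A mark records the largest priority of the facts chosen since the previous mark, or since the start. It is allowed only if the record stays $N$-odd. A player who cannot move loses, and Adam wins an infinite play iff he marks infinitely often.

The elements at which Eve wins from the goal are the answers of a $\mu\nu$ tree query $P^{[N]}$. It has tagged IDBs $\langle\psi,q,p\rangle$ and untagged IDBs $\langle\psi,q\rangle$, where $q$ is a state of the automaton. Each rule for $\psi$ is copied for each of these heads, taking $p=0$ in the untagged case. A body atom $\chi(y)$ becomes

$$\langle\chi,q,p'\rangle(y),\ \langle\chi,q\cdot p'\rangle(y),\qquad p'=\max(p,\text{priority of }\chi),$$

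where the second atom is omitted if a counter overflows. The goal is the untagged copy of the goal of $P$ with the initial automaton state. By (i), $P\subseteq P^{[N]}$.

*Claim A.* Let $D$ be finite, let $a\in P^{[N]}(D)$, and let $c$ colour $D$ with at most $N/I$ colours. Then there is a finite graph $H$ with only even cycles, whose vertices are pairs (IDB, colour) and include $v_0=(\mathit{goal},c(a))$, with the following property. Each vertex $v=(\psi,\lambda)$ comes with an element $b_v$ of colour $\lambda$ and a derivation $\Delta_v$ of $\psi(b_v)$, not necessarily valid. For every non-root node $\chi(b)$ of $\Delta_v$, there is an edge $v\xrightarrow{p}(\chi,c(b))$, where $p$ is the largest priority on the branch down to that node, the root excluded.

Call $(p,(\chi,c(b)))$ the *outcome* of such a node, and consider the following finite parity game. At $(\psi,\lambda)$, Eve chooses the set of outcomes of some derivation of $\psi$ at an element of colour $\lambda$. Adam chooses an outcome $(p,v')$ in this set, and the play moves to $v'$ with priority $p$.

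Suppose that Adam has a positional winning strategy from $v_0$. In the marking game, Eve's winning strategy generates a derivation of the current fact as long as Adam does not mark. Adam can walk to a node with the outcome that his strategy prescribes, mark it, and repeat. By (ii) all these marks are allowed, so he wins, a contradiction. Hence Eve has a positional winning strategy from $v_0$, and its reachable part is $H$.

*Claim B.* If $P\subseteq Q$ for a $\mu\nu$ tree query $Q$, then $P^{[N']}\subseteq Q$ for some $N'$.

Take $Q$ simple, and let $N'$ be $I$ times the number of states. Suppose that $D$ is finite and $a\in P^{[N']}(D)\setminus Q(D)$. Colour $D$ by the states of Lemma 7.1 and apply Claim A. Cut each $\Delta_v$ at depth $M$, and pull the certificate back to its expansion. This gives a segment, since the exits are at distance at least $M$ from the root.

Glue these segments along $H$, starting from $v_0$. The combined derivation is valid because all cycles of $H$ are even, and the certificate rejects the root. Lemma 7.2 now contradicts $P\subseteq Q$.

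*Claim C.* One can compute $N$ from $P$ such that, if $P^{[N']}\subseteq P$ for some $N'$, then $P^{[N]}\subseteq P$.

To *attach* a pointed database $(A,a)$ at an element of a database $C$ is to add a disjoint copy of $A$ and identify $a$ with that element. For finite pointed databases, write $(A,a)\sim(B,b)$ if, for every finite $C$ and every element of $C$, attaching either one there gives the same answers to $P$ within $C$.

This equivalence determines whether $P$ holds at the point. It is a congruence for attachment, and it relates homomorphically equivalent pointed databases. Its index has a computable bound $t$. Indeed, $P$ is MSO-definable, and the MSO type of a given rank of an attachment is determined by the types of its two parts [12]. Put $N=It$.

Let $D$ be finite and $a\in P^{[N]}(D)$. Colour each $b$ by the class of $(D,b)$ and apply Claim A. Put $E_v^0=(D,b_v)$. Obtain $E_v^{L+1}$ from $(D,b_v)$ by attaching, at each element $b$, a copy of $E_{v'}^L$ for every vertex $v'=(\chi,c(b))$ of $H$.

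We have $E_v^L\sim(D,b_v)$ by induction on $L$. Indeed, each database attached at $b$ is equivalent to $(D,b_{v'})$, hence to $(D,b)$. After replacing each of them by $(D,b)$, the whole database retracts onto $(D,b_v)$.

By (iii), choose $L$ so that no path of length $L$ in $H$ is $N'$-odd. Eve plays the marking game with bound $N'$ on $E^L_{v_0}$ as follows. She follows $\Delta_{v_0}$ in the top copy of $D$. When Adam marks $\chi(b)$, she follows $\Delta_{v'}$ in the copy attached at $b$ for $v'=(\chi,c(b))$, and so on. The record labels a path of $H$, so Adam marks fewer than $L$ times, and Eve wins.

Thus $P^{[N']}$, and hence $P$, holds at the point of $E^L_{v_0}$. Since $E^L_{v_0}\sim(D,a)$, we get $a\in P(D)$. This proves Claim C.

By Claims B and C, $P$ is equivalent to a $\mu\nu$ tree query iff $P^{[N]}\subseteq P$. This containment is decidable, because monadic queries are expressible in unary negation fixed point logic, whose finite satisfiability problem is decidable [5]. ∎

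**Example 10** The formula $\mathbf EF^\infty p$ is defined by the progressive $\nu\mu$-program $P$ in which $\varphi(x)$ and $\overline\theta(x)$ both have the two bodies $suc(x,y),\varphi(y)$ and $suc(x,y),p(y),\overline\theta(y)$. Take a directed path $a_0,b_1,a_1,\dots,b_{N+1},a_{N+1}$, with a loop at each $a_i$ and with $p$ true exactly at the $b_i$. Then $P$ fails at $a_0$.

In the marking game, let Eve loop at $a_i$ until Adam marks there, and then move on to $a_{i+1}$ through $\overline\theta(b_{i+1})$. A mark at $a_i$ requires at least $i$ entries 2 in the record, so Adam cannot mark at $a_{N+1}$. Hence $P^{[N]}\not\subseteq P$ for every $N$. So $P$ has no $\mu\nu$ equivalent, and is not stratifiable.

The second step uses the following result on regular cost functions.

> Let $\Theta(Y)$ be a weak MSO formula over labelled infinite binary trees. Let $f(t)$ be the least size of a finite set $Y$ with $t\models\Theta(Y)$, or $\infty$ if there is none. Given $\Theta$ and an MSO-definable set $\mathcal R$ of trees, it is decidable whether $f$ is bounded on $\mathcal R$.

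This follows from Vanden Boom's work [17]; see also [6]. The function $f$ is definable in weak cost monadic logic, so it is given, up to boundedness, by a nondeterministic S-Büchi automaton. Domination of such an automaton by a nondeterministic B-parity automaton, here the parity automaton for $\mathcal R$, is decidable.

**Theorem 11** *It is decidable whether a pure monadic query, with any number of alternations, is equivalent on finite databases to a stratified pure monadic query. If it is, such a query can be computed.*

*Proof.* Let $P$ be the query. By the proof of Theorem 9, we either find that $P$ has no $\mu\nu$ equivalent, and so is not stratifiable, or we obtain a simple $\mu\nu$-query $Q\equiv P^\flat$. Let $W_N$ be the programs built from $Q$ in the proof of Theorem 4.

If $P$ is stratifiable, then $Q$ is equivalent to a $\nu\mu$ tree query by Lemma 5, and (1) gives $Q\subseteq W_N$ for some $N$. Conversely, $Q\subseteq W_N$ implies $P\equiv W_N^\sharp$. It remains to decide whether such an $N$ exists. If one does, successive containment tests find it.

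A *plan* on a rooted database consists of:

- a state $s_0$ containing the goal of $Q$;
- a set of positions of the test game, called *safe*;
- for each safe position, a legal answer of Adam to each choice of tuple and place.

A plan defines a directed graph on positions. A safe position has *free* edges to all positions that Eve can reach in one round against these answers. A safe idle position also has a *paid* edge to the position that starts a test. Unsafe positions have no outgoing edges.

The *cost* of the plan is the least number of paid edges on a path from $(\text{root},s_0,\mathit{idle})$ to an unsafe position, or $\infty$ if there is no such path. A *test path* is a path without idle positions.

Let $d$ bound the degree of the expansions of a progressive form of $Q$. Let $\mathcal R$ consist of the rooted tree-like databases of degree at most $d$, equipped with a plan, such that $Q$ holds at the root and no test path is infinite, either forwards or backwards. We claim that

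$$Q\not\subseteq W_N\iff\text{some member of }\mathcal R\text{ has cost greater than }N.\tag{2}$$

Suppose that $D$ is finite and $a\in Q(D)\setminus W_N(D)$. Take $a$ as the root, and let $s_0$ witness $a\notin W_N(D)$. Call a position safe if Adam wins from it against some budget $n\le N$, and call the largest such $n$ its *value*. Fix a positional strategy for Adam that wins on his whole winning region, the budget being part of the configuration. At each safe position, take the answers that this strategy gives when the budget equals the value.

Values do not decrease along free edges. A paid edge from a position of value $n>0$ leads to one of value at least $n-1$. So the cost exceeds $N$. A cyclic test path would have constant value, and would be an endless test against the winning strategy. As $D$ is finite, test paths therefore have bounded length. Pulling the plan back to the expansion of a valid derivation of the goal at $a$ gives a member of $\mathcal R$ with cost greater than $N$.

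For the converse, view members of $\mathcal R$ as finitely labelled incidence trees, coded as binary trees in the usual way. The set $\mathcal R$ is MSO-definable, and so is the condition that the cost exceeds the fixed number $N$. By Rabin's basis theorem [16], we may take a member $X$ of cost greater than $N$ that has finitely many labelled subtrees up to isomorphism.

We show that the test paths of $X$ have bounded length. They do not repeat positions, and the degree is bounded. So a very long one has a subpath leading from an element $u$ to a distant descendant $v$, or from $v$ to $u$.

In the first case, consider the last visit of this subpath to each element $z$ between $u$ and $v$. After that visit it stays in the subtree of $z$. Two of these elements, $z$ above $z'$, have isomorphic subtrees and the same state and mode at their last visits. Iterating the isomorphism on the piece between these two visits gives a test path that is infinite forwards. In the second case, the same argument with edges reversed gives one that is infinite backwards. Both are excluded.

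For a position $\pi$, let $h(\pi)$ be the length of the longest test path from $\pi$, or 0 if $\pi$ is idle. Let $g(\pi)$ be the least number of paid edges needed to reach an unsafe position from $\pi$, truncated at $N+1$. Identify two elements of $X$ when $g$ and $h$ agree on them for all states and modes. The quotient is finite, and $Q$ holds at its root.

In the quotient, Adam answers a tuple by choosing a preimage in $X$ and following the plan there. From $(\text{root},s_0,\mathit{idle})$, against budget $N$, this keeps $g$ strictly above the remaining budget. So all preimages of the current position are safe, and he can always answer. During a test $h$ decreases, so every test ends. Thus $W_N$ fails at the root, which proves (2).

Finally, let $\Theta(Y)$ say that an unsafe position is reachable from the initial one using paid edges only at elements of $Y$. Paths are finite, so this is expressible in weak MSO. Each element has at most one paid edge per state, so the associated function $f$ satisfies

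$$f\le\text{cost}\le(\text{number of states})\times f.$$

By (2), $P$ is stratifiable iff $f$ is bounded on $\mathcal R$, and this is decidable. ∎

Call *existential two-way $\mu$-calculus* the logic built from true, false and unnegated propositions by $\wedge$, $\vee$, forward and backward diamonds, $\mu$ and $\nu$.

**Corollary 12** *It is decidable whether a formula of the existential two-way $\mu$-calculus is equivalent, on finite Kripke structures, to an alternation-free formula of the same logic.*

*Proof.* Under the usual translations between formulas and systems of equations [2], these formulas correspond to tree queries over unary and binary EDBs, and the alternation-free ones to stratified tree queries. For tree queries, the proofs of Theorems 9 and 11 apply without Lemma 5. The programs $P^{[N]}$ and $W_N$ that they produce are tree programs over the original signature. ∎

## 4 Conclusion

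For pure Monadic inf-Datalog on finite databases, the queries that can be written without an order of evaluation are exactly the stratifiable ones, and this class is decidable. After rewriting, the $n\times I$ bound of [8] applies to each of them, with $I$ the number of IDBs of the new program.

Our constructions can make $I$ very large, and we have not determined the complexity of the decision problem or the least size of a stratified equivalent. We also leave open the extension to negated EDB atoms, and the analogue of Theorem 9 for $\nu\mu$-queries.
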